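# When Memory Destabilizes Orthogonal Projection: A Sharp Threshold for Catastrophic Forgetting on Rotated Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal Gradient Descent (OGD) and PCA-OGD protect past tasks by projecting updates away from stored features. In the Neural Tangent Kernel (NTK) regime, Doan et al. (2021) bound their forgetting in terms of the NTK overlap matrix and the residuals of later tasks. These residuals are themselves produced by the algorithm. We ask how large they become, and we answer for noisy copies of a template that undergoes a fixed rotation in $T$ steps. The outcome is decided by one number $\beta$, which increases with both memory and regularization. If $\beta\le 2$, the forgetting of every task is bounded. If $\beta>2$, worst-case forgetting is a power of a Gram determinant, with the exact exponent $2\log(\beta-1)/(\pi^2+\log^2(\beta-1))$. For ReLU networks this is $T^{\Theta(\log T)}$, although the tasks are jointly realizable and plain SGD forgets a bounded amount per task. The proof rests on a universality theorem: the rescaled overlap converges to a Bessel function that depends on neither the kernel nor the rotation.

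## 1 Introduction

A continual learner fits a stream of tasks one at a time. It suffers from Catastrophic Forgetting (CF) when later tasks alter its predictions on earlier ones. OGD (Farajtabar et al., 2020) limits this effect by storing some past features and moving only orthogonally to them. PCA-OGD (Doan et al., 2021) stores principal components instead, so that a few vectors summarize many samples.

Doan et al. (2021) express the forgetting of these methods as a sum over later tasks. Each term is an overlap matrix applied to a residual $\tilde y_k$, the error on task $k$ before it is learned. Their analysis explains how projection reduces the overlap, and it takes the residuals as given. This leaves a question: **can the projection inflate the residuals by more than it reduces the overlap?**

We study a model of the setting that their analysis finds most favourable to PCA-OGD: gradually rotated tasks with a dominant principal component. Our contributions are the following.

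- We show that the overlap also feeds past residuals into future ones. The strength of this feedback is set by $\beta=\frac bn(1+\lambda/s^2)$, where $b/n$ is the fraction of each task used to build the memory, $\lambda$ is the ridge coefficient and $s^2$ is the within-task variance of the features.
- We prove that the overlap of slowly rotated tasks has the universal profile $J_1(2\sqrt u)/\sqrt u$.
- We show that $\beta=2$ separates bounded forgetting from superpolynomial forgetting, and we compute the exact exponent above this threshold.
- We deduce that PCA-OGD can diverge while OGD with the same storage is stable, however much of the variance the first component explains.

## 2 Related Works

Bennani et al. (2020) describe OGD in the NTK regime as a recursive kernel regression and show that it preserves predictions on stored samples. Peng et al. (2023) relate it to an ideal learner that never forgets. Doan et al. (2021) and Min et al. (2023) treat compressed memories, with expressions for CF that contain the residuals. Goldfarb and Hand (2023) study two randomly rotated tasks without projection.

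For jointly realizable tasks, Evron et al. (2022) determine how badly SGD can forget, and Mahdaviyeh et al. (2025) prove that replay can increase forgetting. The latter is the closest result showing that memory can hurt. In both settings the distance to the teacher never increases, so the forgetting of a task stays bounded. To our knowledge, no earlier work gives a threshold at which memory makes forgetting unbounded on rotated tasks, or a rate of divergence.

Links between projection methods and recursive least squares appear in Min et al. (2022) and Peng and Vidal (2025). The recursion in our Lemma 1 is a classical parameter adaptation algorithm, in which $\beta$ is the weight called $\lambda_2$ by Landau et al. (2011, Chapter 3). The sufficiency of $\lambda_2<2$ for its stability is classical, and it parallels the gain margin $1/2$ of optimal regulators (Safonov and Athans, 1977). Theorem 1 translates this fact to CF. Our main results concern the other side of the threshold.

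Bessel limits at an endpoint are classical for orthogonal polynomials (Szegő, 1975, Section 8.1; Lubinsky, 2008b). Theorem 2 is an analogue for regularized kernel regression. We borrow from Lubinsky (2008a) the idea of identifying a limit through an integral equation for an entire function.

## 3 Preliminaries

### 3.1 Notations

Tasks are indexed by $j,k\in\{1,\dots,T\}$. The norm $\|\cdot\|$ is Euclidean for vectors, spectral for operators, and that of $L^2(0,\infty)$ for functions. Limits are taken as $T\to\infty$ with the other parameters fixed. The positive constants $c,C$ may depend on those parameters.

### 3.2 Projection methods in the NTK regime

We use the model of Doan et al. (2021). Predictions are $f_k(x)=\langle\phi(x),w_k\rangle$, with a constant feature map $\phi$ (Jacot et al., 2018) and $w_0=0$. Task $k$ has $n$ training inputs $X^k$ and labels $y^k\in\mathbb R^n$. Let $\Pi_{k-1}$ project onto the orthogonal complement of the memory. The learner minimizes $\|\phi(X^k)w-y^k\|^2+\lambda\|w-w_{k-1}\|^2$ over updates in the range of $\Pi_{k-1}$, which gives

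$$w_k-w_{k-1}=\Pi_{k-1}\phi(X^k)^\top\big[\phi(X^k)\Pi_{k-1}\phi(X^k)^\top+\lambda I\big]^{-1}\tilde y_k,\qquad \tilde y_k=y^k-f_{k-1}(X^k).\tag{1}$$

After each task, $b$ of its $n$ inputs are sampled, with $1\le b\le n$. **OGD** adds their features to the memory. **PCA-OGD** adds the top $d$ right singular vectors of their feature matrix, with $1\le d\le b$. **SGD** stores nothing.

On unit vectors, we assume

$$\langle\phi(x),\phi(x')\rangle=\kappa(\langle x,x'\rangle),\qquad \kappa(z)=\sum_{m\ge0}\theta_mz^m,$$

where $\theta_m\ge0$, $\kappa(1)<\infty$, and infinitely many $\theta_m$ are positive. This covers the NTK of a fully connected ReLU network with any number of hidden layers, at least one (Appendix A.3).

### 3.3 A model of rotated tasks

**Definition 1 (Template tasks).** Fix $\gamma\in(0,1)$ and unit vectors $\bar x_1,\dots,\bar x_T$. The inputs of task $k$ are

$$x_{k,i}=\sqrt\gamma\,\bar x_k+\sqrt{1-\gamma}\,\xi_{k,i},\qquad i=0,\dots,n,$$

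where the $\xi_{k,i}$ are orthonormal and orthogonal to all templates. The input $x_{k,0}$ is kept for testing. The tasks are *rotated* if $\bar x_k=e^{kA/T}\bar x$ for a fixed skew-symmetric matrix $A$ and a fixed unit vector $\bar x$ with $A\bar x\neq0$.

The $\xi_{k,i}$ idealize independent high-dimensional noise. The total rotation $e^A$ is fixed, and $T$ only determines how finely it is divided.

Put $s^2=\kappa(1)-\kappa(\gamma)$. Predictions depend on the features only through their Gram matrix, so we may write

$$\phi(x_{k,i})=\mu_k+s\,\eta_{k,i},\qquad\langle\mu_j,\mu_k\rangle=\kappa(\gamma\langle\bar x_j,\bar x_k\rangle),$$

where the $\eta_{k,i}$ are orthonormal and orthogonal to $\mathcal E=\operatorname{span}(\mu_1,\dots,\mu_T)$.

A *teacher* is a vector $w^\star\in\mathcal E$ with $\|w^\star\|\le1$. Unless stated otherwise, every input of task $k$ has the label $\langle\phi(x_{k,i}),w^\star\rangle=\langle\mu_k,w^\star\rangle$. The tasks are therefore jointly realizable.

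**Definition 2 (Forgetting).** Following Doan et al. (2021), the CF of task $j$ is the squared drift of its test prediction. We also track the total CF and the final test risk:

$$\Delta^{j\to T}=\big(f_T(x_{j,0})-f_j(x_{j,0})\big)^2,\qquad F_T=\sum_{j\le T}\Delta^{j\to T},\qquad R_T=\sum_{j\le T}\big(f_T(x_{j,0})-\langle\mu_j,w^\star\rangle\big)^2.$$

## 4 Analysis of the residuals in finite memory

We first reduce (1) to a scalar recursion and treat the stable case. We then compute the overlap of rotated tasks and use it to solve the unstable case.

### 4.1 The overlap feeds past residuals into the next one

Define

$$\nu=\frac{s^2}{b},\qquad \beta=\frac bn\Big(1+\frac\lambda{s^2}\Big),\qquad \psi_k=\frac{\mu_k}{\sqrt\nu},\qquad P_k=\Big(I+\sum_{j\le k}\psi_j\psi_j^\top\Big)^{-1},$$

and, for $j<k$,

$$o_{jk}=\langle\psi_j,P_{k-1}\psi_k\rangle,\qquad p_k=\langle\psi_k,P_{k-1}\psi_k\rangle .$$

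Let $u_k$ be the component of $w_k$ in $\mathcal E$. Write the mean entry of $\tilde y_k$ as $\sqrt\nu\,(\beta+p_k)\,a_k$, so that $a_k$ is a normalized residual.

**Lemma 1 (Residual recursion).** *For OGD and PCA-OGD on template tasks with arbitrary labels,*

$$f_k(x_{j,0})=\langle\mu_j,u_k\rangle,\qquad u_k=u_{k-1}+a_kP_{k-1}\psi_k,\tag{2}$$

*and $\langle\phi(x_{j,0}),\Pi_{k-1}\phi(x_{k,i})\rangle=\nu\,o_{jk}$ for $j<k$. Training inputs that were not sampled have the same drift as the test input of their task. For labels given by a teacher, put $e_k=w^\star-u_k$. Then, for $0\le k_0<k$,*

$$(\beta+p_k)\,a_k=\langle\psi_k,P_{k-1}P_{k_0}^{-1}e_{k_0}\rangle+(\beta-1)\sum_{k_0<j<k}o_{jk}\,a_j.\tag{3}$$

*Proof.* See Appendix A.1. ∎

In the notation of Doan et al. (2021), $\nu o_{jk}$ is the common entry of $U_j\Sigma_jO^{j\to k}\Sigma_kU_k^\top$, taken between the source test input and the target training set. We therefore call $o_{jk}$ the *overlap*. It has two roles.

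- By (2), it converts the residual of task $k$ into drift on task $j$.
- By (3), it converts the residual of task $j$ into a residual on task $k$. This feedback causes the instability below.

### 4.2 Below the threshold, memory controls forgetting

**Theorem 1 (Stable regime).** *Consider any templates, any teacher and any $T$.*

1. *SGD satisfies $\Delta^{j\to T}\le4\kappa(\gamma)$ for all $j$.*
2. *If $\beta\le2$, OGD and PCA-OGD satisfy $R_T\le s^2/b$ and $\Delta^{j\to T}\le4s^2/b$ for all $j$.*
3. *If $\beta<2$, they also satisfy $F_T\le\dfrac{2s^2}{b(2-\beta)}$.*

*Proof.* See Appendix A.2. ∎

The risk bound is for the sum over all tasks, and it improves like $1/b$ until $\beta$ reaches $2$.

### 4.3 The overlap of slowly rotated tasks is a Bessel function

From now on the tasks are rotated. Let

$$\Gamma_k=(\langle\psi_i,\psi_j\rangle)_{i,j\le k},\qquad D_k=\log\det(I+\Gamma_k)=\sum_{j\le k}\log(1+p_j).$$

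Thus $D_k$ is twice the information gain of Srinivas et al. (2010). We study the indices $k=k(T)\le T$ for which

$$p_k\to0,\qquad kp_k\to\infty,\qquad Tp_k/\log T\to\infty.\tag{4}$$

These indices carry almost all of the information gain.

**Lemma 2 (Information gain).**

1. *We have $D_T/\log T\to\infty$ and $D_T\le C\log^2T$. For the ReLU NTK, $D_T\ge c\log^2T$.*
2. *The sequence $p_k$ is nonincreasing. For large $T$ there are $k_0<k_1\le T$ such that (4) holds uniformly on $[k_0,k_1]$ and $D_{k_0}+(D_T-D_{k_1})=o(D_T)$.*

*Proof.* See Appendix A.3. ∎

With $J_1$ the Bessel function of the first kind, define

$$J(u)=\frac{J_1(2\sqrt u)}{\sqrt u}=\sum_{m\ge0}\frac{(-u)^m}{m!\,(m+1)!}.$$

This function tends to $0$ at $+\infty$ and satisfies $\int_0^\infty J^2=1$. Its Laplace transform is $\widehat J(\zeta)=1-e^{-1/\zeta}$.

**Theorem 2 (Universality of the overlap).** *Along any sequence of indices satisfying (4),*

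$$\max_{j<k}\Big|\frac{o_{jk}}{p_k}-J\big(p_k(k-j)\big)\Big|\to0\qquad\text{and}\qquad p_{k-1}-p_k=o(p_k^2).$$

*Proof.* See Appendix A.4. ∎

The kernel, the rotation and the memory enter only through the scale $p_k$. The profile oscillates, so an update that corrects the current task moves older tasks in alternating directions.

### 4.4 Above the threshold, forgetting is a power of the Gram determinant

**Theorem 3 (Unstable regime).** *Let $\beta>2$, and put*

$$\chi=\frac{\log(\beta-1)}{\pi^2+\log^2(\beta-1)}.$$

*On rotated tasks, OGD and PCA-OGD satisfy*

$$\sup_{w^\star}F_T=\det(I+\Gamma_T)^{2\chi+o(1)},\qquad \sup_{w^\star}R_T=\det(I+\Gamma_T)^{2\chi+o(1)},$$

*where the suprema are over teachers. Both grow faster than every power of $T$. For the ReLU NTK, both are $T^{\Theta(\log T)}$.*

*Proof.* See Appendix A.5. ∎

The theorem can be read as follows.

- **The threshold is sharp for every rotated stream.** Theorems 1 and 3 cover all values of $\beta$, for any total rotation, however small.
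- **The exponent comes from the Bessel profile.** When time is measured by $\sum p_k$, equation (3) approaches a convolution equation with symbol $\beta-(\beta-1)\widehat J(\zeta)=1+(\beta-1)e^{-1/\zeta}$. This symbol has zeros in the right half-plane exactly when $\beta>2$, and their largest real part is $\chi$.
- **Memory and regularization are harmful only together.** SGD is stable for every $\lambda$. If $\lambda\le s^2$, then $\beta\le2$ for every memory size.

The divergence does not require a specially chosen teacher when the labels are noisy.

**Corollary 1 (Noisy labels).** *Let $\beta>2$. Give each rotated task any deterministic label, for instance the same label for all tasks. Add independent Gaussian noise of a fixed positive variance to the training labels. With probability $1-O(T^{-2})$, we have $F_T\ge\det(I+\Gamma_T)^{2\chi-o(1)}$.*

*Proof.* See Appendix A.6. ∎

### 4.5 Better compression can make PCA-OGD worse than OGD

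For PCA-OGD, $\beta$ depends on the number $b$ of samples summarized. It does not depend on the number $d$ of vectors stored.

**Corollary 2 (Equal storage).** *On rotated tasks, let OGD store $d$ samples per task, and let PCA-OGD store $d$ components computed from $b>d$ samples. Suppose that*

$$\frac{2n}{b}<1+\frac{\lambda}{s^2}<\frac{2n}{d}.$$

*Then $\sup_{w^\star}F_T$ is bounded in $T$ for OGD and superpolynomial for PCA-OGD.*

*Proof.* The value of $\beta$ is below $2$ for OGD and above $2$ for PCA-OGD. Apply Theorems 1 and 3. ∎

**Remark 1.** Doan et al. (2021) identify a flat spectrum as the unfavourable case for PCA-OGD. In Corollary 2, the first component carries at least a fraction $\kappa(\gamma)/\kappa(1)$ of the sum of squared singular values. This fraction tends to $1$ as $\gamma\to1$. The compression is in fact lossless for test predictions: by Lemma 1, PCA-OGD makes the same ones as OGD with all $b$ samples stored. It inherits the instability of that larger memory.

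## 5 Conclusion

The NTK overlap governs the growth of the residuals as well as the drift that they cause. On rotated template tasks, this produces a sharp transition at $\beta=2$, with an explicit exponent beyond it. Within the model, keeping $b\le2ns^2/(s^2+\lambda)$ prevents divergence.

Our analysis assumes a constant NTK, the ridge objective (1), one template per task and exactly orthogonal noise. Theorem 3 is asymptotic, and we report no experiments, so we make no claim about the size of the effect on short benchmarks. Tasks with several templates, and early stopping in place of the ridge penalty, remain open.

## A Appendix

### A.1 Proof of Lemma 1

We identify the memory and then evaluate (1).

The Gram matrix of the $b$ sampled features of task $j$ is $\kappa(\gamma)\mathbf 1\mathbf 1^\top+s^2I$. Their top right singular vector is therefore proportional to their mean,

$$v_j=\mu_j+\frac sb\sum_{i\text{ sampled}}\eta_{j,i}.$$

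The other $b-1$ right singular vectors have the form $\sum_{i\text{ sampled}}c_i\eta_{j,i}$ with $\sum c_i=0$. For both methods, the memory is spanned by the $v_j$ and some of these contrasts. The contrasts are orthogonal to $\mathcal E$, to every $v_j$ and to all later features, so they do not affect (1).

Let $M$ have columns $\mu_1,\dots,\mu_{k-1}$. The Gram matrix of $v_1,\dots,v_{k-1}$ is $M^\top M+\nu I$. Hence the component of $\Pi_{k-1}\mu_k$ in $\mathcal E$ is

$$\mu_k-M(M^\top M+\nu I)^{-1}M^\top\mu_k=P_{k-1}\mu_k.$$

The projection $\Pi_{k-1}$ fixes every $\eta_{k,i}$, and also every $\eta_{j,i}$ whose input was not sampled. This gives the formula for the overlap and the statement about unsampled inputs. It also gives

$$\phi(X^k)\Pi_{k-1}\phi(X^k)^\top=\nu p_k\mathbf 1\mathbf 1^\top+s^2I.$$

Projecting (1) onto $\mathcal E$, and using $s^2+\lambda=n\nu\beta$, we obtain

$$u_k-u_{k-1}=P_{k-1}\mu_k\,\frac{\mathbf 1^\top\tilde y_k}{n\nu p_k+s^2+\lambda}=a_kP_{k-1}\psi_k.$$

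The weights lie in the span of the training features seen so far. So the prediction on any unseen input of task $j$ is $\langle\mu_j,u_k\rangle$. This proves (2).

For a teacher, it follows that

$$e_k=e_{k-1}-a_kP_{k-1}\psi_k,\qquad \langle\psi_k,e_{k-1}\rangle=(\beta+p_k)a_k,\qquad\langle\psi_k,e_k\rangle=\beta a_k.\tag{5}$$

Therefore

$$P_k^{-1}e_k=P_{k-1}^{-1}e_k+\beta a_k\psi_k=P_{k-1}^{-1}e_{k-1}+(\beta-1)a_k\psi_k.$$

Sum this identity from $k_0+1$ to $k-1$ and take the inner product with $P_{k-1}\psi_k$. The result is (3). ∎

### A.2 Proof of Theorem 1

For SGD, the computation above gives

$$e_k=\Big(I-\frac{\mu_k\mu_k^\top}{\|\mu_k\|^2+(s^2+\lambda)/n}\Big)e_{k-1}.$$

Thus $\|e_k\|\le1$, and $\Delta^{j\to T}=\langle\mu_j,e_T-e_j\rangle^2\le4\kappa(\gamma)$.

For the projection methods we use the Lyapunov function of recursive least squares. Set

$$L_k=\sum_{j\le k}\langle\psi_j,e_k\rangle^2,\qquad V_k=\langle e_k,P_k^{-1}e_k\rangle=\|e_k\|^2+L_k.$$

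By (5), $\langle e_k,P_{k-1}^{-1}e_k\rangle=V_{k-1}-(2\beta+p_k)a_k^2$. Consequently,

$$V_k-V_{k-1}=(\beta^2-2\beta-p_k)\,a_k^2,\qquad \beta^2a_k^2\le L_k\le V_k.\tag{6}$$

Moreover,

$$R_T=\nu L_T,\qquad\Delta^{j\to T}=\nu\big(\langle\psi_j,e_T\rangle-\beta a_j\big)^2.\tag{7}$$

If $\beta\le2$, then $V_k\le V_0\le1$, which proves item 2.

If $\beta<2$, then (6) gives $\beta^2\sum_k a_k^2\le\frac{\beta}{2-\beta}(V_0-V_T)$. By the triangle and Cauchy–Schwarz inequalities,

$$\sqrt{F_T/\nu}\le\sqrt{V_T}+\sqrt{\tfrac{\beta}{2-\beta}(V_0-V_T)}\le\sqrt{\tfrac{2}{2-\beta}V_0}.$$

This proves item 3. ∎

### A.3 Proof of Lemma 2

Extend the stream to all $k\in\mathbb Z$. Then $\langle\psi_j,\psi_k\rangle=K((k-j)/T)$, where

$$K(t)=\kappa(\gamma\rho(t))/\nu,\qquad\rho(t)=\langle\bar x,e^{tA}\bar x\rangle.$$

The function $\rho$ is a finite convex combination of cosines. Let $\omega>0$ be its largest frequency and $c_*>0$ the corresponding weight. The function $K$ is smooth and even.

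Let $K^\flat$ be obtained by keeping the terms of $\kappa$ of degree at most $m_T=\lceil6\log T/\log(1/\gamma)\rceil$. It is a finite nonnegative combination of cosines with frequencies at most $m_T\omega$, and

$$\sup_t|K(t)-K^\flat(t)|\le CT^{-6}.\tag{8}$$

**Upper bound on $D_T$.** The $r$-th derivative of $K^\flat$ is bounded by $K(0)(m_T\omega)^r$. So for some $r\le C\log T$, its Taylor polynomial of degree $r-1$ approximates $K$ within $CT^{-6}$ on $[-1,1]$. Thus $\Gamma_T$ is within $CT^{-5}$ of a matrix of rank at most $r$. It follows that

$$D_T\le r\log(1+TK(0))+O(1)\le C\log^2T.$$

**Lower bounds on $D_T$.** Let $z_m=(e^{\mathrm im\omega k/T})_{k\le T}$. Expanding $\rho^m$ into exponentials gives

$$\Gamma_T\succeq\nu^{-1}\sum_{m\ge1}\theta_m(\gamma c_*/2)^m\,z_mz_m^*.\tag{9}$$

Fix any $r$ indices $m\geq 1$ with $\theta_m>0$. The Gram matrix of the corresponding vectors $z_m/\sqrt T$ has a positive definite limit. So $\Gamma_T$ has $r$ eigenvalues of order $T$, and $\liminf D_T/\log T\ge r$. Since $r$ is arbitrary, $D_T/\log T\to\infty$.

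The ReLU NTK with $l-1$ hidden layers and no biases is the function $\kappa^{(l)}$ defined by

$$\kappa^{(1)}=\Sigma^{(1)}=z,\qquad \Sigma^{(l+1)}=\kappa_1(\Sigma^{(l)}),\qquad \kappa^{(l+1)}=\kappa^{(l)}\kappa_0(\Sigma^{(l)})+\Sigma^{(l+1)},$$

where $\kappa_0(z)=\frac12+\frac1\pi\arcsin z$ and $\kappa_1(z)=\frac1\pi+\int_0^z\kappa_0$ (see Bietti and Bach, 2021). All these series have nonnegative coefficients. For $l\ge2$, $\kappa^{(l)}$ therefore dominates $2^{2-l}z\arcsin(z)/\pi$ coefficientwise. In particular $\theta_{2m}\ge cm^{-3/2}$ for $m\geq 1$.

We apply (9) with $m=2,4,\dots,2r$, where $r\le\log T$. Let $Q$ be a polynomial of degree less than $r$ whose coefficient vector has norm $1$. Put $h=\lfloor T/(r(1+\omega))\rfloor$. For each $k\le h$, consider the nodes

$$e^{2\mathrm i\omega(k+lh)/T},\qquad 0\le l<r.$$

Nodes $l$ and $l'$ are at distance at least $c|l-l'|/r$. So the absolute values of the coefficients of the $l$-th Lagrange polynomial sum to at most

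$$\frac{2^{r-1}}{(c/r)^{r-1}\,l!\,(r-1-l)!}\le e^{Cr}.$$

Hence $|Q|\ge e^{-Cr}$ at some node. Summing over the $h$ disjoint families of indices gives $\sum_{k\le T}|Q(e^{2\mathrm i\omega k/T})|^2\ge Te^{-Cr}$.

By (9), $\Gamma_T$ has $r$ eigenvalues of size at least $Te^{-Cr}$, with $C$ independent of $r$. Taking $r=\lfloor\epsilon\log T\rfloor$ for a small fixed $\epsilon$ yields $D_T\ge c\log^2T$.

**The window.** Quantities of the form $\langle\psi_i,(I+\sum_{j\in B}\psi_j\psi_j^\top)^{-1}\psi_i\rangle$ decrease when $B$ grows. They are also invariant under shifts and reflections of the indices. In particular $p_k$ is nonincreasing.

Define

$$\mathrm{df}_k=\operatorname{tr}(I-P_k)=\operatorname{tr}\,\Gamma_k(I+\Gamma_k)^{-1}=\sum_{i\le k}\langle\psi_i,P_k\psi_i\rangle.$$

This sequence is nondecreasing, with increments at most $1$. For $k\le T$ it satisfies three bounds.

- **$\mathrm{df}_k\le2kp_k$.** Each $i\le2k-1$ has at least $k-1$ neighbours on one side within $[1,2k-1]$. So each term of $\mathrm{df}_{2k-1}$ is at most $p_k$.
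- **$D_k\le C\,\mathrm{df}_k\log T$.** Apply $\log(1+x)\le\frac{x}{1+x}(1+\log(1+x))$ to the eigenvalues of $\Gamma_k$, which are at most $TK(0)$.
- **$\mathrm{df}_k\le1+Ck^3/T^2$.** The eigenvalues of $\Gamma_k$ other than the largest sum to at most $\sum_{j\le k}\|\psi_j-\psi_1\|^2$.

Let $\ell=(D_T/\log T)^{1/2}$, which tends to infinity. Let $k_0$ be the first index with $\mathrm{df}_{k_0}\ge\ell$. By the second bound, $k_0\le T$ for large $T$, and $D_{k_0}\le C(\ell+1)\log T=o(D_T)$. By the third, $k_0\ge T^{2/3}$ for large $T$. Hence $\log(1+p_{k_0})\le D_T/k_0\to0$. By the first, $kp_k\ge\ell/2$ for $k\ge k_0$.

Finally, let $k_1$ be the last index $k\le T$ with $p_k\ge\ell\log T/T$. Then $D_T-D_{k_1}\le\ell\log T=o(D_T)$, which forces $k_1>k_0$. Monotonicity of $p_k$ now gives (4) uniformly on $[k_0,k_1]$. ∎

### A.4 Proof of Theorem 2

We view the overlap as a reproducing kernel, show that its scaling limits are entire functions of order less than one, and identify them. Write $p=p_k$. By (4), $p\ge1/T$ for large $T$.

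**Step 1: truncation.** With $v=(\langle\psi_j,\psi_k\rangle)_{j<k}$, we have

$$(o_{jk})_{j<k}=(I+\Gamma_{k-1})^{-1}v,\qquad p_k=K(0)-v^\top(I+\Gamma_{k-1})^{-1}v.$$

The inverse has norm at most $1$, and $\|v\|\le C\sqrt T$. By (8), replacing $K$ with $K^\flat$ changes $o_{jk}$, $p_k$ and $p_{k-1}$ by $O(T^{-4})=o(p^2)$. We may therefore work with $K^\flat$. The vectors $\psi_j$, $j\in\mathbb Z$, now span a finite-dimensional space.

**Step 2: a space of sequences.** For $w$ in that span, let $f(i)=\langle\psi_{k-i},w\rangle$ for $i\in\mathbb Z$. Define two Hilbert norms on these sequences:

$$\|f\|_0=\|w\|,\qquad\|f\|_*^2=\|f\|_0^2+\sum_{i=1}^{k-1}f(i)^2=\langle w,P_{k-1}^{-1}w\rangle.$$

The sequence $g(i)=\langle\psi_{k-i},P_{k-1}\psi_k\rangle$ satisfies

$$g(k-j)=o_{jk},\qquad\langle f,g\rangle_*=f(0),\qquad\|g\|_*^2=g(0)=p.$$

Thus $f(0)^2\le p\|f\|_*^2$. The reflection $f(i)\mapsto f(k-i)$ preserves both norms, so also $f(k)^2\le p\|f\|_*^2$.

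The shift $(Sf)(i)=f(i+1)$ preserves $\|\cdot\|_0$. Its eigenvalues lie on the unit circle, within distance $\delta=m_T\omega/T$ of $1$. By (4), $\delta=o(p)$. In addition,

$$\|Sf\|_*^2=\|f\|_*^2-f(1)^2+f(k)^2.\tag{10}$$

From here on, operator norms and adjoints refer to $\|\cdot\|_*$. By (10), $\|S\|^2\le1+p$. The reflection conjugates $S$ to $S^{-1}$, so $\|S^{-1}\|^2\le1+p$ as well.

**Step 3: bounds on differences.** By (10), $S^*S$ has at most one eigenvalue above $1$ and at most one below $1$. Its determinant is $1$. So these eigenvalues are $1+x$ and $1/(1+x)$ for some $0\le x\le p$.

Take a Schur decomposition $S=\Lambda+N$ over $\mathbb C$, with $\Lambda$ diagonal and $N$ strictly upper triangular. Then $\|\Lambda-I\|\le\delta$, and the Frobenius norm of $N$ satisfies

$$\|N\|_F^2=\operatorname{tr}(S^*S-I)=\frac{x^2}{1+x}\le p^2.$$

We use the inequality $\|N^m\|\le\|N\|_F^m/\sqrt{m!}$ (Gil', 2003). To verify it, let $n_l$ be the norm of row $l$ of $N$. Then $\|(Ny)_{\ge j}\|^2\le\sum_{l\ge j}n_l^2\|y_{>l}\|^2$, and iteration gives $\|N^m\|^2\le\sum_{l_1<\dots<l_m}n_{l_1}^2\cdots n_{l_m}^2$.

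For fixed $m$, expanding $((\Lambda-I)+N)^m$ now gives

$$\|(S-I)^m\|\le\frac{p^m}{\sqrt{m!}}+(p+\delta)^m-p^m=(1+o(1))\frac{p^m}{\sqrt{m!}}.\tag{11}$$

Put $g_m=p^{-m-1}(S-I)^mg$. Then $g_m(i+1)-g_m(i)=p\,g_{m+1}(i)$, and

$$p\|g_m\|_*^2\le\frac{1+o(1)}{m!},\qquad|g_m(i)|\le\sqrt p\,\|S^ig_m\|_*\le(1+o(1))\frac{e^{p|i|/2}}{\sqrt{m!}}.$$

By Arzelà–Ascoli and a diagonal argument, every subsequence has a further subsequence along which $g_m(\lfloor u/p\rfloor)\to G^{(m)}(u)$ for a smooth function $G$. The convergence is locally uniform on $\mathbb R$, for every $m$. Since $kp\to\infty$,

$$G(0)=1,\qquad|G^{(m)}(u)|\le\frac{e^{|u|/2}}{\sqrt{m!}},\qquad\int_0^\infty(G^{(m)})^2\le\frac1{m!}.\tag{12}$$

In particular $G$ extends to an entire function.

**Step 4: an integral equation.** Let

$$H(u)=G(u)-\int_0^\infty G(u+v)G(v)\,dv.$$

Expand $G(u+v)$ in powers of $u$ and use (12). The $m$-th Taylor coefficient of $H$ is at most $2(m!)^{-3/2}$ in absolute value. So $H$ is entire of order at most $2/3$. Since $G$ and $G'$ belong to $L^2(0,\infty)$, we have $H(u)\to0$ as $u\to+\infty$.

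Now fix $u<0$ and $M>|u|+1$, and set $l=\lfloor u/p\rfloor$. The identity $g(l)=\langle S^lg,g\rangle_*$ reads

$$g(l)-\sum_{1\le i\le M/p}g(i+l)g(i)=\langle S^lg,g\rangle_0+\sum_{M/p<i<k}g(i+l)g(i).$$

In the last sum, $i+l$ lies in $[1,k-1]$ for large $T$. By Cauchy–Schwarz, the right side is at most $\|g\|_*^2=p$ in absolute value. Divide by $p$, pass to the limit, and let $M\to\infty$. This gives $|H(u)|\le1$.

Thus $H$ is bounded on $\mathbb R$. An entire function of order less than $1$ that is bounded on $\mathbb R$ is constant, by Phragmén–Lindelöf in each half-plane and Liouville's theorem. Hence $H\equiv0$.

**Step 5: identification.** Step 4 says that the autocorrelation of $G\mathbf 1_{(0,\infty)}$ is $G(|u|)$. Taking Fourier transforms, the Laplace transform $\widehat G$ satisfies $|\widehat G|^2=2\operatorname{Re}\widehat G$ almost everywhere on the imaginary axis. By (12),

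$$\Phi(z)=1-\widehat G(1/z)=1-\sum_{m\ge0}G^{(m)}(0)z^{m+1}$$

is entire of order at most $2$. It has real coefficients and modulus $1$ on the imaginary axis. Therefore $\Phi(z)\Phi(-z)=1$, and $\Phi$ has no zeros.

Hadamard's theorem and $\Phi(0)=1$ give $\Phi(z)=e^{c_1z+c_2z^2}$. The functional equation forces $c_2=0$, and $G(0)=1$ forces $c_1=-1$. Hence $G=J$. As all subsequential limits agree, $g(\lfloor u/p\rfloor)/p\to J(u)$ locally uniformly.

**Step 6: distant tasks.** Let $\epsilon_M=\int_M^\infty J^2$. From $\|g\|_*^2=p$, local convergence, and (11) with $m=1$, we get

$$\sum_{M/p<i<k}g(i)^2\le p(\epsilon_M+o(1)),\qquad\sum_{i=1}^{k-1}(g(i+1)-g(i))^2\le(1+o(1))p^3.$$

Telescoping $g(i)^2$ and applying Cauchy–Schwarz gives

$$\max_{M/p<i<k}\frac{g(i)^2}{p^2}\le J(M)^2+2\sqrt{\epsilon_M}+o(1).$$

Letting $M\to\infty$ proves the first claim. In particular $g(k-1)=o(p)$.

By shift invariance and the Sherman–Morrison formula,

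$$p_{k-1}=\langle\psi_k,(P_{k-1}^{-1}-\psi_1\psi_1^\top)^{-1}\psi_k\rangle=p+\frac{g(k-1)^2}{1-\langle\psi_1,P_{k-1}\psi_1\rangle}.$$

The inner product in the denominator is the squared norm of the functional $f\mapsto f(k-1)=(S^{-1}f)(k)$. It is therefore at most $p(1+p)$. This proves the second claim. ∎

### A.5 Proof of Theorem 3

We compare (3) with a convolution equation in exponentially weighted norms, and then convert the growth of the residuals into forgetting. Take $k_0,k_1$ from Lemma 2 and put $q=\beta-1>1$. By that lemma, powers of $T$ are $e^{o(D_T)}$. The dynamics are linear in $e_0=w^\star$, so we allow any $e_0\in\mathcal E$ and normalize at the end.

**Step 1: tasks outside the window.** By (5), $\beta^2a_k^2\le\langle\psi_k,e_{k-1}\rangle^2\le p_kV_{k-1}$. By (6) and $\beta>2$, we also have $V_{k-1}\le V_k+p_ka_k^2$ and $a_k^2\le V_k$. Hence

$$(1+p_k)^{-1}V_{k-1}\le V_k\le(1+p_k)V_{k-1}.\tag{13}$$

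The tasks outside $(k_0,k_1]$ therefore change $V$ by a factor $e^{o(D_T)}$. Moreover, each map $e_{k-1}\mapsto e_k$ is injective, hence invertible on $\mathcal E$. Any prescribed $e_{k_0}$ arises from an $e_0$ with $\|e_0\|^2\le e^{o(D_T)}V_{k_0}$.

**Step 2: a change of time.** Put $z=P_{k_0}^{-1}e_{k_0}$ and $r_k=\langle\psi_k,P_{k-1}z\rangle$. Since $r_k^2/(1+p_k)=\langle z,(P_{k-1}-P_k)z\rangle$, for large $T$ we have

$$\sum_{k_0<k\le k_1}r_k^2\le2V_{k_0}.\tag{14}$$

Let

$$t_k=\sum_{k_0<j\le k}p_j,\qquad I_k=(t_{k-1},t_k],\qquad U=t_{k_1}=(1+o(1))D_T.$$

Define step functions, equal to zero outside $(0,U]$, by

$$\mathsf a(u)=a_k/\sqrt{p_k},\qquad\mathsf r(u)=r_k/\sqrt{p_k}\qquad(u\in I_k).$$

Their $L^2$ norms are the Euclidean norms of the corresponding sequences. For $u\in I_k$ and $v\in I_j$, let $\mathsf O(u,v)=o_{jk}/\sqrt{p_jp_k}$ if $j<k$, and $0$ otherwise. Equation (3) becomes

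$$(\beta+p_k)\,\mathsf a(u)-q\int_0^u\mathsf O(u,v)\,\mathsf a(v)\,dv=\mathsf r(u)\qquad(u\in I_k).$$

We claim that

$$\sup_{u\le U}\int_0^u|\mathsf O(u,v)-J(u-v)|^2\,dv\to0.\tag{15}$$

Theorem 2 applies to every sequence of indices in $[k_0,k_1]$, so it holds uniformly there. In particular $0\le1/p_k-1/p_{k-1}=o(1)$ uniformly. Fix $M$ and $u\in I_k$.

If $(k-j)p_k\le M$, summing these increments gives $p_j=(1+o(1))p_k$. For $v\in I_j$ it follows that $u-v=(k-j)p_k+o(1)$. So for $j<k$ the integrand in (15) is $o(1)$, on a set of length at most $M+o(1)$. The interval $I_k$ has length $o(1)$, and the integrand is bounded there.

For the remaining $j$, use the identity $p_k=\|P_{k-1}\psi_k\|^2+\sum_{j<k}o_{jk}^2$. With Theorem 2, it shows that these intervals contribute at most $\epsilon_M+o(1)$ to $\int\mathsf O(u,v)^2dv$. On them $u-v\ge M-o(1)$, so they also contribute at most $\epsilon_M+o(1)$ to $\int J(u-v)^2dv$. Letting $M\to\infty$ proves (15).

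For $\alpha>0$, let $\|f\|_\alpha^2=\int_0^\infty e^{-2\alpha u}|f(u)|^2du$, and define $Wf=\beta f-qJ*f$, with convolution on $(0,\infty)$. We have

$$\int_0^\infty e^{-2\alpha u}\int_0^u\mathsf a(v)^2\,dv\,du=\frac{\|\mathsf a\|_\alpha^2}{2\alpha}.$$

Together with (15) and Cauchy–Schwarz, this gives

$$W\mathsf a=\mathsf r+\varepsilon\ \text{ on }(0,U],\qquad\|\varepsilon\|_\alpha\le o(1)\|\mathsf a\|_\alpha.\tag{16}$$

Here $\varepsilon$ is extended by zero, and for each fixed $\alpha$ the $o(1)$ is uniform in $e_{k_0}$.

Under the Laplace transform, $W$ is multiplication by $\widehat W(\zeta)=1+qe^{-1/\zeta}$. This function tends to $\beta$ at infinity, and its zeros are

$$\zeta_m=\frac1{\log q+\mathrm i\pi(2m+1)},\qquad m\in\mathbb Z.$$

The zeros $\zeta_0$ and $\zeta_{-1}$ have real part $\chi$. All others have real part at most $\chi'=\log q/(\log^2q+9\pi^2)<\chi$.

**Step 3: upper bound on the residuals.** Let $\alpha>\chi$. Then $1/\widehat W$ is bounded and analytic on $\operatorname{Re}\zeta\ge\alpha$. By the Paley–Wiener theorem, $W$ has a bounded causal inverse for $\|\cdot\|_\alpha$. So $\mathsf a$ agrees with $W^{-1}(\mathsf r+\varepsilon)$ on $(0,U]$. Using (16) and absorbing $\varepsilon$, we get $\|\mathsf a\|_\alpha\le C_\alpha\|\mathsf r\|$. By (14),

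$$\sum_{k>k_0:\ t_k\le u}a_k^2\le C_\alpha e^{2\alpha u}\,V_{k_0}\qquad(u\le U).\tag{17}$$

**Step 4: lower bound on the residuals.** Choose $e_{k_0}$ so that $z=\psi_{k_0}/\sqrt{p_{k_0}}$. Then $V_{k_0}=1/(1+p_{k_0})\le1$, and $\mathsf r(u)=o_{k_0k}/\sqrt{p_{k_0}p_k}$ on $I_k$. As in Step 2, $\mathsf r\to J$ uniformly on bounded subsets of $(0,\infty)$. With (14), this gives

$$\widehat{\mathsf r}(\zeta_0)\to\widehat J(\zeta_0)=\beta/q\ne0.\tag{18}$$

Fix $\alpha\in(\chi',\chi)$. We claim that, for large $T$,

$$\|\mathsf a\|\ge c_\alpha e^{\alpha U}.\tag{19}$$

Suppose instead that $e^{-\alpha U}\|\mathsf a\|\to0$ along a subsequence. On the whole half-line,

$$W\mathsf a=\mathsf r+\varepsilon+\varepsilon',\qquad\varepsilon'=-q\,(J*\mathsf a)\,\mathbf 1_{(U,\infty)}.$$

Since $|J*\mathsf a|\le\|\mathsf a\|$ pointwise, $\|\varepsilon'\|_\alpha\le q\|\mathsf a\|e^{-\alpha U}/\sqrt{2\alpha}\to0$.

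On the line $\operatorname{Re}\zeta=\alpha$, $|\widehat W|$ is bounded below by a positive constant. Plancherel's theorem gives $\|\mathsf a\|_\alpha\le C\|W\mathsf a\|_\alpha$. By (14) and (16), $\|\mathsf a\|_\alpha$ is then bounded, and $\|\varepsilon\|_\alpha\to0$.

Since $\operatorname{Re}\zeta_0>\alpha$, evaluating a Laplace transform at $\zeta_0$ is continuous for $\|\cdot\|_\alpha$. Hence

$$0=\widehat W(\zeta_0)\,\widehat{\mathsf a}(\zeta_0)=\widehat{\mathsf r}(\zeta_0)+o(1).$$

This contradicts (18) and proves (19).

**Step 5: forgetting.** By (6), (13) and (17), every teacher satisfies $\max_kV_k\le e^{(2\chi+o(1))D_T}$, uniformly. By (6) and (7), both $F_T$ and $R_T$ are at most $2\nu(T+1)\max_kV_k$. This proves the two upper bounds.

For the lower bound on $F_T$, write $a=(a_1,\dots,a_T)$. By (6), $L_T\le V_T\le V_0+q^2\|a\|^2$. The triangle inequality in (7) gives

$$\sqrt{F_T/\nu}\ge\beta\|a\|-\sqrt{L_T}\ge\|a\|-\|e_0\|.$$

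Take the $e_0$ that leads to the state of Step 4. Its norm is at most $e^{o(D_T)}$ by Step 1, while $\|a\|\ge c_\alpha e^{\alpha U}$. Normalize $e_0$ and let $\alpha\uparrow\chi$.

**Step 6: final risk.** By (5) and $\sum_{j<k}o_{jk}^2\le p_k$,

$$\sqrt{L_{k-1}}\le\sqrt{L_k-\beta^2a_k^2}+\sqrt{p_k}\,|a_k|\le\sqrt{(1+p_k)L_k}.$$

Therefore $L_T\ge a_k^2\,e^{-(D_T-D_k)}$ for every $k$.

Keep the state of Step 4 and fix a small $\epsilon>0$. Apply (17) with $\alpha=\chi+\epsilon$ and $u=(1-3\epsilon/\chi)U$. The resulting bound is at most $Ce^{2(\chi-2\epsilon)U}$. On the other hand, (19) with $\alpha=\chi-\epsilon$ gives $\|\mathsf a\|^2\ge ce^{2(\chi-\epsilon)U}$.

So some $k\le k_1$ with $t_k>u$ satisfies $a_k^2\ge ce^{2(\chi-\epsilon)U}/T$. For this $k$, we have $D_T-D_k\le3\epsilon U/\chi+o(D_T)$. Normalizing $e_0$ and letting $\epsilon\to0$ proves the lower bound on $R_T=\nu L_T$.

The last two statements of the theorem follow from Lemma 2. ∎

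### A.6 Proof of Corollary 1

By Lemma 1, the vector of test drifts is $By$, where $y\in\mathbb R^T$ lists the mean training label of each task and $B$ is a deterministic matrix. Labels given by a teacher satisfy $\|y\|^2\le T\kappa(\gamma)$. Theorem 3 therefore implies $\|B\|^2\ge e^{(2\chi-o(1))D_T}$.

Let $v$ be a top right singular vector of $B$. With noisy labels, $\langle v,y\rangle$ is Gaussian with a fixed positive variance. So $|\langle v,y\rangle|\ge T^{-2}$ with probability $1-O(T^{-2})$. On this event,

$$F_T=\|By\|^2\ge T^{-4}\|B\|^2\ge e^{(2\chi-o(1))D_T}.$$

This proves the corollary. ∎

## References

- M. A. Bennani, T. Doan and M. Sugiyama (2020). Generalisation guarantees for continual learning with orthogonal gradient descent. arXiv:2006.11942.
- A. Bietti and F. Bach (2021). Deep equals shallow for ReLU networks in kernel regimes. *ICLR*.
- T. Doan, M. Bennani, B. Mazoure, G. Rabusseau and P. Alquier (2021). A theoretical analysis of catastrophic forgetting through the NTK overlap matrix. *AISTATS*. arXiv:2010.04003.
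- I. Evron, E. Moroshko, R. Ward, N. Srebro and D. Soudry (2022). How catastrophic can catastrophic forgetting be in linear regression? *COLT*.
- M. Farajtabar, N. Azizan, A. Mott and A. Li (2020). Orthogonal gradient descent for continual learning. *AISTATS*.
- M. I. Gil' (2003). *Operator Functions and Localization of Spectra*. Springer.
- D. Goldfarb and P. Hand (2023). Analysis of catastrophic forgetting for random orthogonal transformation tasks in the overparameterized regime. *AISTATS*.
- A. Jacot, F. Gabriel and C. Hongler (2018). Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*.
- I. D. Landau, R. Lozano, M. M'Saad and A. Karimi (2011). *Adaptive Control: Algorithms, Analysis and Applications*, 2nd edition. Springer.
- D. S. Lubinsky (2008a). Universality limits in the bulk for arbitrary measures on compact sets. *Journal d'Analyse Mathématique*.
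- D. S. Lubinsky (2008b). Universality limits at the hard edge of the spectrum for measures with compact support. *International Mathematics Research Notices*.
- Y. Mahdaviyeh et al. (2025). Replay can provably increase forgetting. arXiv:2506.04377.
- Y. Min, K. Ahn and N. Azizan (2022). One-pass learning via bridging orthogonal gradient descent and recursive least-squares. *CDC*.
- Y. Min, B. Wright, J. Bernstein and N. Azizan (2023). SketchOGD: memory-efficient continual learning. arXiv:2305.16424.
- L. Peng, P. Giampouras and R. Vidal (2023). The ideal continual learner: an agent that never forgets. *ICML*.
- L. Peng and R. Vidal (2025). Mathematics of continual learning. arXiv:2504.17963.
- M. G. Safonov and M. Athans (1977). Gain and phase margin for multiloop LQG regulators. *IEEE Transactions on Automatic Control*.
- N. Srinivas, A. Krause, S. Kakade and M. Seeger (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*.
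- G. Szegő (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.
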